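# SHARP CONVERGENCE CONDITIONS FOR A RESOLVENT ALGORITHM FOR GENERALIZED SET-VALUED MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the resolvent algorithm of Zhao, Liu and Kang under their monotonicity and Lipschitz hypotheses, with their resolvent condition imposed for every index. We prove linear convergence under a condition which puts no lower bound on the step size. In terms of their parameters this condition is also necessary, provided that the step is at most the reciprocal of the monotonicity constant or that the condition number is at least $3/\sqrt8\approx1.061$. For an explicit range of the constants we find the exact worst-case rate. We also show that the convergence theorem fails for inclusions which are cyclically monotone of any fixed order, and that set-valued data can make the algorithm cycle for constants at which it converges for all single-valued data.

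2020 Mathematics Subject Classification: 49J40, 47J25.

Key words and phrases: set-valued mixed variational inequality, resolvent operator, step size, cyclic monotonicity.

## 1. Introduction

Zhao, Liu and Kang [10] solve a mixed variational inequality involving three set-valued mappings by a resolvent iteration with step $\rho$. Their hypotheses, recalled in Section 2, involve two pairs $(r,s)$ and $(c,L)$ of strong monotonicity and Lipschitz constants, and two perturbation constants $\mu$ and $k$. Put
$$t=2\sqrt{1-2r+s^2},\qquad \sigma(\eta)=\sqrt{1-2\eta c+\eta^2L^2}+\eta k .$$
The contraction argument of [10], which extends that of [5], gives convergence when
$$t+\mu+\sigma(\rho)<1. \tag{1.1}$$
Unless $t=\mu=0$, this excludes short steps as well as long ones. In this paper we show that the same algorithm converges when
$$\Big(\frac t2+\mu\Big)^2+\min_{\eta\ge\rho}\sigma(\eta)^2<1. \tag{1.2}$$
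If $\rho c\le1$ or $L/c\ge3/\sqrt8$, no weaker condition on $t,\mu,c,L,k,\rho$ suffices (Theorem 4.1). For a range of the constants we obtain the exact rate (Theorem 4.2). Two further results describe what is lost by passing to monotone inclusions and by allowing set-valued data (Theorems 4.3 and 4.4).

The closest earlier work concerns quasi-variational inequalities, where $t=k=0$ and the algorithm is the projection method. The contraction argument of Noor and Oettli [6] needs $\mu<1-\sqrt{1-c^2/L^2}$. Nesterov and Scrimali [4] reached $\mu<c/L$ with a method which solves an auxiliary variational inequality at each outer step. Wachsmuth [8] showed that this bound is sharp for unique solvability. By (1.2), the projection method itself converges whenever
$$\mu<\frac cL,\qquad 0<\rho<\frac{c+\sqrt{c^2-\mu^2L^2}}{L^2},$$
and this range of steps is exact when $L/c\ge3/\sqrt8$. We know of no earlier determination of it.

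Our proof uses a Fenchel gap evaluated at two moving averages of the iterates. The idea of exploiting convexity across many iterates comes from the multipliers of Zames and Falb [9], which were applied to optimization in [3]. Rotations are standard extremal examples; see [7], [8].

## 2. Preliminaries

Let $H$ be a real Hilbert space, $CB(H)$ the family of its nonempty closed bounded subsets, and $\mathcal H$ the Hausdorff metric. Let $g:H\to H$, $N:H^3\to H$ and $M,S,T:H\to CB(H)$. For each $x$, let $\phi(\cdot,x)$ be proper, convex and lower semicontinuous, with conjugate $\phi^*(\cdot,x)$ and resolvents $J^x_\eta=(I+\eta\,\partial\phi(\cdot,x))^{-1}$. See [2] for the standard facts about these objects. The problem of [10] is to find $x\in H$, $u\in Mx$, $w\in Sx$, $z\in Tx$ with
$$-N(u,w,z)\in\partial\phi(g(x),x). \tag{2.1}$$

DEFINITION 2.1. Let $0<r\le s$, $0<c\le L$ and $\mu,k\ge0$. Problem (2.1) *has constants* $(r,s,\mu;c,L,k)$ if the following hold.

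(i) $g$ is strongly monotone with constant $r$ and Lipschitz with constant $s$.

(ii) $M,S,T$ are $\mathcal H$-Lipschitz with constants $q,h,d$, and $N$ is Lipschitz in its three arguments with constants $\alpha,\beta,\gamma$, where $L=\alpha q$ and $k=\beta h+\gamma d$.

(iii) $\langle N(u,w,z)-N(u',w,z),x-x'\rangle\ge c\|x-x'\|^2$ for all $u\in Mx$, $u'\in Mx'$ and $w,z\in H$.

(iv) $\|J^x_\eta y-J^{x'}_\eta y\|\le\mu\|x-x'\|$ for all $x,x',y\in H$ and $\eta>0$.

ALGORITHM 2.1 ([10]). Fix $\rho>0$ and $x_0\in H$. Choose $u_n\in Mx_n$, $w_n\in Sx_n$, $z_n\in Tx_n$, put $N_n=N(u_n,w_n,z_n)$, and let
$$x_{n+1}=x_n-g(x_n)+J_\rho^{x_n}[g(x_n)-\rho N_n].$$
For $n\ge1$ we require $\|u_n-u_{n-1}\|\le(1+n^{-1})\mathcal H(Mx_n,Mx_{n-1})$, and likewise for $w_n$ and $z_n$.

DEFINITION 2.2. The step $\rho$ is *safe* for $(r,s,\mu;c,L,k)$ if, for every problem with these constants, every run of Algorithm 2.1 converges to a solution. It is *safe for* $(t,\mu;c,L,k)$ if this holds for all $r,s$ with $2\sqrt{1-2r+s^2}=t$.

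REMARK 2.1. The statement of [10, Theorem 3.1] does not restrict $\mu$, because this term is dropped between formulas (3.7) and (3.12) of that paper. Restoring it gives (1.1).

In [10] the resolvent condition is imposed before the step is chosen, and we read it as (iv). For indicator functions the index is immaterial. If (iv) is assumed only for $\eta=\rho$, then (1.1) is already sharp for $g=I$. To see this, take $\phi(y,x)=-\langle y,Bx\rangle/\rho$ on $\mathbb C$ with $|B|=\mu$. For suitable linear data the iteration is then multiplication by a number of modulus $\mu+\sigma(\rho)$.

LEMMA 2.1. *Under (iv), the functions $\phi^*(\cdot,x)$ have a common domain $\mathcal D$, and $\phi^*(\cdot,x)-\phi^*(\cdot,x')$ is Lipschitz on $\mathcal D$ with constant $\mu\|x-x'\|$.*

PROOF. The function
$$\psi_{\eta,x}(v)=\sup_y\Big\{\langle v,y\rangle-\phi(y,x)-\frac{\|y\|^2}{2\eta}\Big\}$$
is finite and has gradient $J^x_\eta(\eta v)$. By (iv),
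$$\psi_{\eta,x}(v')+\psi_{\eta,x'}(v)\le\psi_{\eta,x}(v)+\psi_{\eta,x'}(v')+\mu\|x-x'\|\|v-v'\|.$$
As $\eta\to\infty$, $\psi_{\eta,x}$ increases to $\phi^*(\cdot,x)$, so the conjugates satisfy the same inequality. Taking $v\in\operatorname{dom}\phi^*(\cdot,x)$ and $v'\in\operatorname{dom}\phi^*(\cdot,x')$ proves both assertions. $\square$

## 3. Convergence result

Put
$$\tau(\lambda)=\sqrt{1-2\lambda r+\lambda^2s^2}+\lambda\mu,\qquad \ell=\tau(1)=\frac t2+\mu .$$

THEOREM 3.1. *Suppose that*
$$\tau(\lambda)^2+\sigma(\eta)^2<1\quad\text{for some }\lambda\ge1,\ \eta\ge\rho. \tag{3.1}$$
*Then $\rho$ is safe for $(r,s,\mu;c,L,k)$. More precisely, put*
$$a=1-\frac1\lambda,\quad b=1-\frac\rho\eta,\quad P=(1-a)\tau(\lambda),\quad Q=(1-b)\sigma(\eta),$$
*and choose $\theta$ with $\max\{a,b\}<\theta<1$ and*
$$\frac{P^2}{(\theta-a)^2}+\frac{Q^2}{(\theta-b)^2}\le1, \tag{3.2}$$
*as is possible by (3.1). Then every run, with limit $x$, satisfies*
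$$\limsup_{n\to\infty}\|x_n-x\|^{1/n}\le\max\{\theta,\sqrt a,\sqrt b\}.$$

PROOF. Put
$$e_n=x_n-x_{n-1},\qquad y_n=g(x_n)+e_{n+1},\qquad v_n=-N_n-e_{n+1}/\rho. \tag{3.3}$$
The iteration says exactly that $v_n\in\partial\phi(y_n,x_n)$. On the convex set $\mathcal D$ define
$$\Gamma_j(v)=\phi(y_j,x_j)+\phi^*(v,x_j)-\langle y_j,v\rangle .$$
Each $\Gamma_j$ is finite, convex and nonnegative, and $\Gamma_j(v_j)=0$. By Lemma 2.1, for all $j,n$ and $v\in\mathcal D$,
$$\Gamma_n(v)+\Gamma_j(v_n)-\Gamma_j(v)\le\langle y_n-y_j,v_n-v\rangle+\mu\|x_n-x_j\|\|v_n-v\|. \tag{3.4}$$

Starting from $\bar y_0=y_0$, $\bar\Gamma_0=\Gamma_0$ and $\bar v_0=v_0$, define
$$\bar y_{n+1}=a\bar y_n+(1-a)y_n,\quad \bar\Gamma_{n+1}=a\bar\Gamma_n+(1-a)\Gamma_n,\quad \bar v_{n+1}=b\bar v_n+(1-b)v_n .$$
Thus $\bar y_n=\sum_j\omega_{nj}y_j$ and $\bar\Gamma_n=\sum_j\omega_{nj}\Gamma_j$ with the same convex weights. The numbers $m_n=\sum_j\omega_{nj}\|x_n-x_j\|$ satisfy $m_n\le am_{n-1}+\|e_n\|$. Put
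$$Z_n=\bar\Gamma_n(\bar v_n)\ge0,\qquad E_n=\langle y_n-\bar y_n,v_n-\bar v_n\rangle+\mu m_n\|v_n-\bar v_n\|.$$
Averaging (3.4) over $j$ with $v=\bar v_n$ gives
$$\Gamma_n(\bar v_n)+\bar\Gamma_n(v_n)\le Z_n+E_n. \tag{3.5}$$
Let $\nu=\max\{a,b\}$. By convexity and (3.5),
$$Z_{n+1}\le abZ_n+a(1-b)\bar\Gamma_n(v_n)+(1-a)b\,\Gamma_n(\bar v_n)\le\nu Z_n+(\nu-ab)E_n .$$
If $\nu>0$, put $U_n=2\rho Z_n/(\nu-ab)$. If $\nu=0$, then all $Z_n$ vanish, so $E_n\ge0$ by (3.5), and we put $U_n=0$. In both cases
$$U_n\ge0,\qquad U_{n+1}\le\nu U_n+2\rho E_n. \tag{3.6}$$

To estimate $E_n$, put $f_n=\bar y_n-g(x_n)$ and $f'_n=-\rho(N_n+\bar v_n)$. Then
$$y_n-\bar y_n=e_{n+1}-f_n,\qquad \rho(v_n-\bar v_n)=f'_n-e_{n+1},$$
and consequently
$$\begin{aligned}
f_n&=af_{n-1}+(1-a)e_n-(g(x_n)-g(x_{n-1})),\\
f'_n&=bf'_{n-1}+(1-b)e_n-\rho(N_n-N_{n-1}).
\end{aligned}$$
Let $X_n=\|f_n\|+\mu m_n$ and $Y_n=\|f'_n\|$. Changing the arguments of $N$ one at a time and using (i)–(iii), we obtain
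$$X_n\le aX_{n-1}+P\|e_n\|,\qquad Y_n\le bY_{n-1}+Q_n\|e_n\|, \tag{3.7}$$
where
$$Q_n=\sqrt{(1-b)^2-2(1-b)\rho c+\rho^2L^2(1+n^{-1})^2}+\rho k(1+n^{-1})\to Q .$$
With $\xi=f'_n-e_{n+1}$ we have
$$2\rho E_n\le2\langle e_{n+1},\xi\rangle+2X_n\|\xi\|\le2\langle e_{n+1},\xi\rangle+\|\xi\|^2+X_n^2=X_n^2+Y_n^2-\|e_{n+1}\|^2. \tag{3.8}$$

By (3.7) and the Cauchy–Schwarz inequality,
$$X_n^2\le\theta\Big(aX_{n-1}^2+\frac{P^2\|e_n\|^2}{\theta-a}\Big),\qquad Y_n^2\le\theta\Big(bY_{n-1}^2+\frac{Q_n^2\|e_n\|^2}{\theta-b}\Big).$$
Define
$$V_n=\|e_{n+1}\|^2+U_{n+1}+\frac{aX_n^2}{\theta-a}+\frac{bY_n^2}{\theta-b}.$$
It follows from (3.6) and (3.8) that
$$\begin{aligned}
V_n&\le\nu U_n+\frac{\theta X_n^2}{\theta-a}+\frac{\theta Y_n^2}{\theta-b}\\
&\le\nu U_n+\theta^2\Big[\frac{aX_{n-1}^2}{\theta-a}+\frac{bY_{n-1}^2}{\theta-b}+\Big(\frac{P^2}{(\theta-a)^2}+\frac{Q_n^2}{(\theta-b)^2}\Big)\|e_n\|^2\Big].
\end{aligned}$$
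Hence $V_n\le(\max\{\nu,\theta^2\}+o(1))V_{n-1}$ by (3.2), and $x_n$ converges at the stated rate to some $x$.

The increments of $u_n,w_n,z_n$ are $O(\|e_n\|)$, so these sequences have limits $u,w,z$. Since $\operatorname{dist}(u_n,Mx)\le q\|x_n-x\|$, we have $u\in Mx$, and similarly $w\in Sx$ and $z\in Tx$. By (iv) and the nonexpansiveness of resolvents, we may pass to the limit in the iteration. This gives $g(x)=J^x_\rho[g(x)-\rho N(u,w,z)]$, which is (2.1). $\square$

REMARK 3.1. The choice $\lambda=1$ gives (1.2). Thus Theorem 3.1 improves the corrected form of [10, Theorem 3.1].

## 4. Sharpness results

We use the following test problems. Let $H$ be $\mathbb C$ or the quaternions $\mathbb H=\mathbb C\oplus\mathbf j\mathbb C$, regarded as a Euclidean space. Let $K$ be a real subspace, with orthogonal projection $\Pi$ and indicator function $\iota_K$. For $G,B,F,D,f\in H$ put
$$g(x)=Gx-f,\qquad\phi(y,x)=\iota_K(y-Bx),\qquad N(u,w,z)=u+w+z,$$
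$$Mx=\{Fx\},\qquad Sx=\{Dx\},\qquad Tx=\{-f/\rho\}.$$
Here $J^x_\eta y=\Pi y+(I-\Pi)(Bx)$. So the problem has constants $(r,s,\mu;c,L,k)$ if
$$\operatorname{Re}G\ge r,\quad|G|\le s,\quad|B|\le\mu,\quad\operatorname{Re}F\ge c,\quad|F|\le L,\quad|D|\le k .$$
The iteration is $x_{n+1}=\Lambda x_n+f$, where
$$\Lambda x=(I-\Pi)(Ax)+\Pi(Cx),\qquad A=1-G+B,\quad C=1-\rho(F+D).$$

We record three facts.

(a) *If $\Lambda$ has spectral radius at least $1$, then $\rho$ is not safe.* If $1$ is an eigenvalue, take $f$ outside the range of $I-\Lambda$; then there is no fixed point. Otherwise take $f=0$. The only fixed point is then $0$, and some run does not tend to it.

(b) *Given $t$ and $\mu$, every $A\ne1$ with $|A|\le\min\{\ell,1\}$ occurs for suitable $r,s$.* Take $B=\mu A/\ell$, or $B=0$ if $\ell=0$, and $G=1-A+B$. Then $|B|\le\mu$ and $|1-G|\le t/2$. We may use $r=\operatorname{Re}G>0$ and $s=(t^2/4-1+2r)^{1/2}\ge|G|$.

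(c) *Some $C\in\mathbb C$ with $|C|=\sigma(\rho)$ occurs.* Take $F=c+i\sqrt{L^2-c^2}$ and a suitable $D\in\mathbb C$ of modulus $k$.

THEOREM 4.1. *Assume that*
$$\rho^2L^2-3\rho c+2\ge0, \tag{4.1}$$
*which holds if $\rho c\le1$, and holds for every $\rho$ if $L/c\ge3/\sqrt8$. Then $\rho$ is safe for $(t,\mu;c,L,k)$ if and only if (1.2) holds. When (1.2) fails, there is a nonconvergent run with single-valued affine data in dimension at most four.*

PROOF. Sufficiency is Theorem 3.1. Suppose that (1.2) fails. If $\ell\ge1$, take $K=\{0\}$ and $A=-1$. If $\sigma(\rho)\ge1$, take $K=H$ and use (c). In both cases (a) applies.

Assume now that $\ell<1$ and $\sigma(\rho)<1$. Let $\eta$ minimize $\sigma$ on $[\rho,\infty)$, and put
$$\sigma_*=\sigma(\eta),\qquad\sigma_0=\sqrt{1-2\eta c+\eta^2L^2},\qquad\xi=\sqrt{1-\sigma_*^2}\le\ell .$$
We claim that there is $\zeta\in\mathbb C$ such that
$$|\zeta|=1,\qquad 1-\eta c=\sigma_0\sigma_*\operatorname{Re}\zeta,\qquad\zeta=1\ \text{ if }\eta>\rho. \tag{4.2}$$
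If $\sigma_0=0$, then $\eta c=1$ and we take $\zeta=1$. Otherwise differentiation gives
$$\frac{1-\eta c}{\sigma_0}=\sigma_*-\eta\sigma'(\eta)\le\sigma_*,$$
with equality if $\eta>\rho$. If $\eta=\rho$, then (4.1) also gives $1-\eta c\ge-\sigma_0^2\ge-\sigma_0\sigma_*$. This proves the claim.

Let $H=\mathbb H$, $\kappa=\sigma_*+\xi\mathbf j$ and $K=\kappa\mathbb C$. Then $|\kappa|=1$ and $K^\perp=\kappa\mathbf j\mathbb C$. Since $1=\kappa(\sigma_*-\xi\mathbf j)$,
$$\Pi x=\sigma_*\kappa x,\qquad(I-\Pi)x=-\xi\kappa\mathbf jx\qquad(x\in\mathbb C). \tag{4.3}$$
Choose
$$A=-\xi\kappa\mathbf j\zeta,\qquad F=(1-\sigma_0\kappa\zeta)/\eta,\qquad D=-k\kappa\zeta .$$
This $A$ is allowed by (b). Since $\operatorname{Re}(\kappa\zeta)=\sigma_*\operatorname{Re}\zeta$, (4.2) gives $\operatorname{Re}F=c$ and
$$\eta^2|F|^2=1-2(1-\eta c)+\sigma_0^2=\eta^2L^2.$$
Moreover $1-\eta(F+D)=\sigma_*\kappa\zeta$.

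If $\eta=\rho$, then (4.3) shows that $\Lambda x=\zeta x$ for $x\in\mathbb C$. If $\eta>\rho$, then $\zeta=1$ and $F+D\in K^\perp$, so $\Lambda1=A+\Pi1=1$. In either case (a) applies. $\square$

REMARK 4.1. Let $\ell<1$ and $\delta=\sqrt{1-\ell^2}$. If the set $\{\eta>0:\sigma(\eta)<\delta\}$ is nonempty, it is the interval $(\rho_-,\rho_+)$, where
$$\rho_\pm=\frac{c-k\delta\pm\sqrt{(c-k\delta)^2-\ell^2(L^2-k^2)}}{L^2-k^2}.$$
Condition (1.2) says that this set is nonempty and $0<\rho<\rho_+$.

Next we prescribe $r$ and $s$ separately. For a safe step, let $\Theta$ be the supremum of $\limsup\|x_n-x\|^{1/n}$ over all problems and runs. Put $s'=\sqrt{s^2-r^2}$ and $L'=\sqrt{L^2-c^2}$.

THEOREM 4.2. *Assume that $s'+\mu>0$ and $L'+k>0$. Define $\vartheta\in(0,\pi/2)$ and $\theta$ by*
$$\theta=1-r+\frac{s'\cos\vartheta+\mu}{\sin\vartheta}=1-\rho c+\rho\,\frac{L'\sin\vartheta+k}{\cos\vartheta}. \tag{4.4}$$
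*Suppose that $a=1-r-s'\tan\vartheta$ and $b=1-\rho c-\rho L'\cot\vartheta$ are nonnegative. Then $\rho$ is safe for $(r,s,\mu;c,L,k)$ if and only if $\theta<1$. In that case $\theta\le\Theta\le\sqrt\theta$, and $\Theta=\theta$ if $\max\{a,b\}\le\theta^2$.*

PROOF. The first expression in (4.4) decreases strictly from $+\infty$ and the second increases strictly to $+\infty$. So $\vartheta$ exists and is unique. With $\lambda=1/(1-a)$ and $\eta=\rho/(1-b)$, the numbers in Theorem 3.1 are
$$P=\frac{s'}{\cos\vartheta}+\mu=(\theta-a)\sin\vartheta,\qquad Q=\frac{\rho L'}{\sin\vartheta}+\rho k=(\theta-b)\cos\vartheta .$$
Thus $a,b<\theta$ and (3.2) holds. If $\theta<1$, then (3.1) holds too, and $\Theta\le\max\{\theta,\sqrt a,\sqrt b\}\le\sqrt\theta$.

For the lower bound let $H=\mathbb C$, $\kappa=e^{i\vartheta}$, $K=\mathbb R\kappa$ and
$$G=r+is',\qquad B=-i\mu\kappa,\qquad F=c-iL',\qquad D=-k\kappa .$$
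The two equalities (4.4) say that $A-\theta\in K$ and $C-\theta\in K^\perp$. Hence $\Lambda1=\theta$. If $\theta\ge1$, apply (a). If $\theta<1$, the run $x_n=\theta^n$ with $f=0$ gives $\Theta\ge\theta$. $\square$

For example, let $\mu=k=0$, $r=\frac12$, $s'=\frac25$, $\rho c=\frac15$ and $\rho L'=\frac1{10}$. Then $a=\frac1{10}$, $b=\frac7{10}$ and $\Theta=\frac9{10}$, although $t>1$.

The next theorem shows that the steps in $(0,\rho_-]$ cannot be reached by any argument which uses only the maximal monotonicity of $\partial\phi(\cdot,x)$. Recall that an operator $W$ is *$p$-cyclically monotone* if $\sum_{j=1}^p\langle v_j,y_j-y_{j+1}\rangle\ge0$ whenever $v_j\in Wy_j$ and $y_{p+1}=y_1$.

THEOREM 4.3. *Replace $\partial\phi(\cdot,x)$ by maximal monotone operators $W(\cdot,x)$ whose resolvents satisfy (iv).*

(1) *The step $\rho$ is safe for $(t,\mu;c,L,k)$ in this class if and only if $\ell^2+\sigma(\rho)^2<1$.*

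(2) *Let $p\ge2$, $c=L=1$, $k=0$ and $\cos(\pi/p)<\ell<1$. For every sufficiently small $\rho$ there is a divergent run in $\mathbb R^2$ with all $W(\cdot,x)$ $p$-cyclically monotone. For subdifferentials with these constants, every $\rho\le1$ is safe.*

PROOF. (1) Let $v\in W(y,x)$, $v'\in W(y',x')$ and $\tilde y=J^{x'}_\eta(y+\eta v)$. Then $\|\tilde y-y\|\le\mu\|x-x'\|$ and $v+(y-\tilde y)/\eta\in W(\tilde y,x')$. Using monotonicity and letting $\eta\to\infty$, we get
$$\langle y-y',v-v'\rangle+\mu\|x-x'\|\|v-v'\|\ge0 .$$
So $E_n\ge0$ when $a=b=0$, and the proof of Theorem 3.1 applies from (3.6) on with $U_n=0$.

Conversely, suppose that $\ell^2+\sigma^2\ge1$, where $\sigma=\sigma(\rho)$. As in Theorem 4.1 we may assume that $\ell,\sigma<1$. In the test problem on $\mathbb C$, use $W(y,x)=\omega(y-Bx)$ with $\operatorname{Re}\omega\ge0$. Condition (iv) holds because $|\eta\omega|\le|1+\eta\omega|$, and now
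$$\Lambda=\frac{C+\rho\omega A}{1+\rho\omega}.$$
Take $C$ from (c), $\xi=\sqrt{1-\sigma^2}$, $\rho\omega=i\xi/\sigma$ and $A=-i\xi C/\sigma$. Then $|A|\le\ell$ and $|\Lambda|=1$, so (a) applies.

(2) Take $F=1$, $D=0$, $\rho\omega=\sqrt\rho\,e^{-i\pi/p}/\sin(\pi/p)$ and
$$A=1+i\sqrt\rho+(i+\sqrt\rho)\,e^{i\pi/p}\sin(\pi/p).$$
Then $\Lambda=1+i\sqrt\rho$, so $|\Lambda|>1$. As $\rho\to0$ we have $A\to e^{i\pi/p}\cos(\pi/p)$, so (b) applies for small $\rho$.

Rotation through $-\pi/p$ is $p$-cyclically monotone [1]. Indeed, the discrete Fourier transform diagonalizes the cyclic sum, with eigenvalues $\cos(\pi/p)-\cos((2m+1)\pi/p)\ge0$. The last assertion is Theorem 3.1 with $\lambda=\eta=1$. $\square$

Finally we compare set-valued and single-valued data.

LEMMA 4.1. *Let $M,S,T$ be single-valued, let $\mu=0$, and let $0<\varepsilon\le\frac12$. Suppose that one of the maps $x-g(x)$ and $x-\rho N(Mx,Sx,Tx)$ differs from $-\varepsilon x$ by a constant, and that the other, $R$, has Lipschitz constant $\kappa<1$. Then every run converges to a solution.*

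PROOF. Put $c_n=Rx_n-Rx_{n-1}$, $f_n=e_{n+1}+\varepsilon e_n$ and $f'_n=c_n-e_{n+1}$. By (3.3), the pairs $(f_n,f'_n)$ are the increments of $(y_n,\rho v_n)$ or of $(-\rho v_n,-y_n)$. Since $\mu=0$, the operator $\partial\phi(\cdot,x)$ does not depend on $x$. Its cyclic monotonicity on two and three consecutive points gives
$$I_n:=\langle f_n,f'_n\rangle\ge0,\qquad I_n+I_{n-1}+\langle f_n,f'_{n-1}\rangle\ge0 .$$
As $\varepsilon\le\frac12$ and $f'_n+\varepsilon f'_{n-1}=c_n+\varepsilon c_{n-1}-f_n$, it follows that
$$2\varepsilon(I_n-I_{n-1})\le2\langle f_n,f'_n+\varepsilon f'_{n-1}\rangle\le\|c_n+\varepsilon c_{n-1}\|^2-\|f_n\|^2 .$$
Put $V_n=\|f_n\|^2+2\varepsilon I_n+\varepsilon(1-\varepsilon)(\|e_n\|^2-\|c_n\|^2)$. Apply the identity
$$\|x+\varepsilon x'\|^2=\varepsilon\|x+x'\|^2+(1-\varepsilon)^2\|x\|^2+\varepsilon(1-\varepsilon)(\|x\|^2-\|x'\|^2)$$
to $(c_n,c_{n-1})$ and to $(e_n,e_{n-1})$. Since $\|c_n\|\le\kappa\|e_n\|$ and $\|c_n+c_{n-1}\|\le\kappa\|e_n+e_{n-1}\|$, we obtain
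$$V_n\le V_{n-1}-(1-\kappa^2)\big[\varepsilon\|e_n+e_{n-1}\|^2+(1-\varepsilon)^2\|e_n\|^2\big].$$
Both $V_{n-1}$ and the bracket lie between fixed positive multiples of $\|e_n\|^2+\|e_{n-1}\|^2$. Hence $e_n$ decays geometrically, and we conclude as in Theorem 3.1. $\square$

THEOREM 4.4. *Let $0<\varepsilon\le\frac12$, $r=s=1+\varepsilon$, $\mu=0$ and $c=L=\rho=1$. For single-valued data every run converges to a solution whenever $k<1$. For set-valued data the step is safe if $k<\sqrt{1-\varepsilon^2}$. If $k>\sqrt{1-\varepsilon^2}$, there is a nonconstant periodic run in $\mathbb R^3$ with the values of $S$ being closed balls.*

PROOF. For single-valued data, $g-(1+\varepsilon)I$ is constant and $x-N(Mx,Sx,Tx)$ is $k$-Lipschitz, so Lemma 4.1 applies. The second assertion is Theorem 3.1, since $\tau(1)=\varepsilon$ and $\sigma(1)=k$.

For the third, let $H=\mathbb C\times\mathbb R$, $\omega=e^{i\pi/m}$ with $m$ a large integer, and $\xi=|\omega+\varepsilon|$. Define
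$$x_n=\Big(\frac{\sqrt{1-\varepsilon^2}}{|\omega-1|}\,\omega^n,\ \frac{(-1)^n\xi}2\Big),\qquad\Phi(y',y'')=\frac\varepsilon2\Big(\frac{|y'|^2}{1+\varepsilon}-\frac{|y''|^2}{1-\varepsilon}\Big),$$
$$y_n=x_{n+1}+\varepsilon x_n,\qquad v_n=\nabla\Phi(y_n),\qquad w_n=x_{n+1}+v_n .$$
If $n-j$ is even, then $y''_n=y''_j$. If it is odd, then $|y'_n-y'_j|\ge\xi\sqrt{1-\varepsilon^2}$ and $|y''_n-y''_j|=(1-\varepsilon)\xi$. In both cases $\Phi(y_n-y_j)\ge0$. Since $\Phi$ is quadratic, this means that $\Phi(y_n)\ge\Phi(y_j)+\langle v_j,y_n-y_j\rangle$. Therefore the polyhedral convex function
$$\phi(y)=\max_j\{\Phi(y_j)+\langle v_j,y-y_j\rangle\}$$
satisfies $v_n\in\partial\phi(y_n)$ for all $n$.

Next, $w'_n=\big(\omega+\frac{\varepsilon}{1+\varepsilon}(\omega+\varepsilon)\big)x'_n$ and $w''_n=-(1-\varepsilon)x''_n$. Hence
$$\frac{\|w_n-w_{n-1}\|^2}{\|x_n-x_{n-1}\|^2}\le\frac{(1+\varepsilon)^2(1-\varepsilon^2)+(1-\varepsilon)^2\xi^2}{1-\varepsilon^2+\xi^2}.$$
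As $m\to\infty$ we have $\xi\to1+\varepsilon$, and the right side tends to $1-\varepsilon^2$. Fix $m$ for which it is less than $k^2$.

Let $g=(1+\varepsilon)I$, $Mx=\{x\}$, $Tx=\{0\}$ and $N(u,w,z)=u-w$. Let $Sx$ be the closed ball with centre $kx$ and a fixed radius so large that $w_n\in Sx_n$ for all $n$. Then $\mathcal H(Sx,Sx')=k\|x-x'\|$, so the selection rule of Algorithm 2.1 is satisfied. The relations (3.3) hold as well, and hence $(x_n)$ is a run of period $2m$. $\square$

REMARK 4.2. Theorem 4.1 holds equally within the class of single-valued data, and there the restriction (4.1) cannot be dropped. Indeed, let $c=L$, $k=\mu=0$ and $1<\rho c\le\frac32$. Then Lemma 4.1 gives convergence for every $t<2$, whereas (1.2) requires $t^2/4+(\rho c-1)^2<1$. We have not determined the exact region for all constants violating (4.1), nor for every separately prescribed pair $(r,s)$.
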